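\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ls}{\mathscr{L}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\title{A Log-Concave Sample Costs Less Than One Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the gradient of a convex potential $\Ls$ can only be approximated, at price $(c/\delta)^\gamma$ for accuracy $\delta$. Paing and Jacot showed that when $\gamma>2$, minimizing $\Ls$ costs about as much as one gradient at the required accuracy. We show that sampling from $e^{-\Ls}$ costs less. If $\Ls$ is $\mu$-strongly convex, a sample at total variation $\eps$ has minimax expected cost $\Theta_\gamma\big(\eps\cdot(c/(\sqrt\mu\,\eps))^\gamma\big)$, an $\eps$-fraction of the price of that gradient. The bound has no logarithm and does not involve the dimension, the smoothness or the starting point. For a general log-concave target the Poincar\'e constant replaces $1/\mu$, up to an additive burn-in term. A lower bound of the same form, in terms of the covariance, holds on every individual target. The price cannot be amortized: $n$ samples that are jointly close to independent cost $n^{(\gamma+1)/2}$, up to logarithms. Finally, we determine the dependence on $\eps$ in the strongly convex case at every rate $\gamma>0$. The leading constant is dimension-free exactly when $\gamma>1$, and for $\gamma<1$ an exact sample has finite expected cost.
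\end{abstract}

\section{Introduction}

\citet{paing2026} study losses whose gradient is reached through a hierarchy of increasingly accurate and expensive approximations. Above the rate $\gamma=2$, they find that the number of steps and the smoothness constant drop out of the cost of optimization. When the loss is a negative log-posterior, one wants a sample and not a minimizer. Is sampling free in the same sense? There is a reason to doubt it, since with exact gradients the cost of optimization is dimension-free and the cost of sampling is not.

The closest results leave this open. \citet{jacot2026} follows a diffusion pathwise from such a hierarchy, at cost $\eps^{-\gamma}$ times a factor exponential in the Lipschitz constant and the horizon. \citet{ccdr2026b} sample from unbiased gradients of variance $\sigma^2$ with $\widetilde O\big(\kappa\sqrt d\,(1+\sigma^2/(\mu\eps))\big)$ queries. Formally inserting a multilevel oracle into their bound suggests the exponent $1-\gamma$, with an extra factor $\widetilde O(\kappa\sqrt d)$. The insertion is only formal, because that oracle is biased and its mean need not be a gradient. We prove that the exponent is $1-\gamma$ and that the entire extra factor can be removed. Appendix~\ref{app:related} discusses related work and credits the techniques we use.

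\section{Setup}

Let $\Ls:\R^d\to\R$ be convex and $\beta$-smooth with $e^{-\Ls}$ integrable, and write $f=\nabla\Ls$ and $\pi\propto e^{-\Ls}$. For a random vector, $\norm Z_p=(\E\norm Z^p)^{1/p}$. We are given a point $y_0$ and a bound $d_0\ge\norm{X-y_0}_4$, where $X\sim\pi$. We are also given $\beta$, and either a strong convexity constant $\mu$, in which case $\kappa=\beta/\mu$, or a Poincar\'e constant $C_P$, meaning that $\mathrm{Var}_\pi\,g\le C_P\,\E_\pi\norm{\nabla g}^2$ for all smooth $g$. The symbol $\lesssim$ hides factors that depend only on $\gamma$.

The Hellinger distance is $H(p,q)=(\int(\sqrt p-\sqrt q)^2)^{1/2}$. It satisfies $\TV\le H\le\sqrt{2\TV}$ and $H^2\le\min\{\mathrm{KL},\chi^2\}$. Its square is jointly convex, subadditive on products, and decreases under Markov kernels.

\subsection{The approximate gradient oracle}

\begin{assumption}[Dyadic hierarchy]\label{ass}
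For each $k\in\mathbb Z$ there is a measurable map $A_k:\R^d\to\R^d$ with $\norm{A_k-f}_\infty\le2^{-k}$. One evaluation of $A_k$ costs $c^\gamma2^{\gamma k}$.
\end{assumption}

This is the oracle model of \citet[Section~3.2]{paing2026}. Algorithms may be randomized and adaptive, and only evaluations are charged. We allow all integer levels because $f$ may be unbounded. The $A_k$ need not be continuous or be gradients. Our algorithms make many very coarse queries, whose \emph{number} does grow with $d$ and $\beta$. The theorems concern their total price.

Any accuracy $\delta$ is available at price at most $(2c/\delta)^\gamma$, and adding a known quadratic to $\Ls$ does not change this. By rescaling space we may assume $\mu=1$ or $C_P=1$, after replacing $c$ by $2c/\sqrt\mu$ or $2c\sqrt{C_P}$. Table~\ref{tab} summarizes the strongly convex results.

\begin{table}[h]
\centering
\begin{tabular}{llll}
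\toprule
Rate & Optimization & Sampling, $\varphi_\gamma(\eps)$ & Constant for sampling\\
\midrule
$\gamma>2$ & $\Omega(\eps^{-\gamma})$ & $\eps^{1-\gamma}$ & depends only on $\gamma$, for every $\eps$\\
$1<\gamma\le2$ & $\Omega(\eps^{-\gamma})$ & $\eps^{1-\gamma}$ & depends only on $\gamma$, as $\eps\to0$\\
$\gamma=1$ & $\Omega(\eps^{-1})$ & $\log(1/\eps)$ & must grow with $d$\\
$\gamma<1$ & $\Omega(\eps^{-\gamma})$ & $1$ & must grow with $d$\\
\bottomrule
\end{tabular}
\caption{Expected cost in units of $(c/\sqrt\mu)^\gamma$. The second column is the bound of \citet[Theorem~7]{paing2026} for loss $\eps^2$, that is, for an error of about $\eps/\sqrt\mu$ in the minimizer. The third column defines $\varphi_\gamma$ and is the minimax order for total variation $\eps$.}
\label{tab}
\end{table}

\subsection{From the hierarchy to a smoothed sample}

\begin{proposition}[Smoothed samples]\label{prop:smooth}
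Let $\gamma>2$, let $\Ls$ be $\mu$-strongly convex, and let $\eps\in(0,1]$. One can draw a point whose law is within Hellinger distance $\eps$ of $\pi*\N(0,I/\mu)$ at expected cost $\lesssim(c/\sqrt\mu)^\gamma\eps^{1-\gamma}$.
\end{proposition}

\textit{Sketch of proof.} Take $\mu=1$ and use the multilevel telescope twice. The inner telescope estimates gradients. It lets us approximate the endpoint $X$ of a stationary Langevin path within any $\Delta$ at cost $(c/\Delta)^\gamma$. For a fixed Brownian motion, these approximations form a new hierarchy of the same rate, now for the point $X$. The outer telescope turns it into an estimate of $X$ with bias $\eps$ and variance $\eps$, at cost $c^\gamma\eps^{2-\gamma}\eps^{-1}$.

This estimate is only $\sqrt\eps$-accurate. But after a standard Gaussian is added, a centered error affects the law through its variance and not through its standard deviation. A comparison of three copies removes the outliers that would spoil this in Hellinger distance. See Appendix~\ref{app:smooth}. \qed

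\section{Multilevel localization}

To remove the Gaussian, treat the smoothed sample as a noisy observation of the desired one and pass to the posterior. Write $\pi_U\propto e^{-U}$, set $U_0=\Ls$ and $s_j=2^j\mu$, and iterate
\begin{equation}\label{eq:loc}
z_j\sim\pi_{U_j}*\N(0,I/s_j),\qquad U_{j+1}(x)=U_j(x)+\tfrac{s_j}2\norm{x-z_j}^2 .
\end{equation}
Then $U_j$ is $s_j$-strongly convex. Up to a constant, $U_j=\Ls+\frac{t_j}2\norm{\cdot-\bar z_j}^2$, with $t_j=s_j-\mu$ and a known point $\bar z_j$. After $N$ rounds, output a draw from $\N(\bar z_N,I/t_N)$.

\subsection{A sample costs a fraction of one gradient}

\begin{theorem}[Cost of sampling]\label{thm:main}
Let Assumption~\ref{ass} hold with $\gamma>2$, and let $\eps\in(0,\frac12]$. There are algorithms whose output law $\rho$ satisfies the following, with $\Lambda_\gamma$ depending only on $\gamma$.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
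\item \textbf{Strongly convex.} $H(\rho,\pi)\le\eps$, and
\[
\E[\Cost]\le\Lambda_\gamma\Big(\frac c{\sqrt\mu}\Big)^{\gamma}\eps^{1-\gamma}.
\]
\item \textbf{Convex.} $\TV(\rho,\pi)\le\eps$, and
\[
\E[\Cost]\le\Lambda_\gamma\big(c\sqrt{C_P}\big)^{\gamma}\Big(\eps^{1-\gamma}+\log^2\Big(2+\frac{d_0}{\sqrt{C_P}}\Big)\Big).
\]
\end{enumerate}
\end{theorem}

One may always take $C_P$ to be a universal multiple of $d_0^2$ \citep{bobkov1999}. Part~(b) then gives $\E[\Cost]\lesssim\eps\,(cd_0/\eps)^\gamma$, which is $\eps$ times the expression that \citet{paing2026} obtain for convex optimization.

\medskip
\textit{Sketch of proof.} For (a), run round $j$ of \eqref{eq:loc} at tolerance proportional to $2^{-j/2}\eps$. The growing strong convexity lowers the price faster than the shrinking tolerance raises it. Errors and costs are therefore both summable, however large $N$ is.

For (b), a burn-in phase repeatedly halves the distance to $\pi$, at a price per halving that does not depend on that distance. We then run the proximal sampler, implemented by (a), with decreasing tolerances. A Hellinger error splits into an $L^2$ part, which later steps contract, and a second-order remainder. So only the last few steps are paid in full. See Appendices~\ref{app:sc} and~\ref{app:cvx}. \qed

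\subsection{The cost is optimal}

The lower bound needs no specially constructed target. Let $\lambda^2$ be the largest eigenvalue of the covariance of $\pi$.

\begin{theorem}[Every target is this hard]\label{thm:lower}
Let $\gamma>0$ and $\eps\le10^{-3}$. Fix any $\Ls$ and any hierarchy with $\norm{A_k-f}_\infty\le2^{-k-1}$. Suppose an algorithm achieves total variation $\eps$ on each potential $\Ls-\ip\theta\cdot$ with $\norm\theta\le1/(2\lambda)$, for every hierarchy allowed by Assumption~\ref{ass}. Then on the fixed instance itself,
\[
\E[\Cost]\gtrsim(c\lambda)^\gamma\varphi_\gamma(\eps).
\]
\end{theorem}

Gaussian targets show that Theorem~\ref{thm:main}(a) and the first term of (b) are minimax optimal up to a factor depending only on $\gamma$. Moreover, the best Poincar\'e constant is $O(\lambda^2\log(d+1))$ \citep{klartag2023}. So on \emph{every} log-concave target, the first term of (b) matches Theorem~\ref{thm:lower} up to a factor of order $\log^{\gamma/2}(d+1)$.

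\medskip
\textit{Sketch of proof.} A tilt of size $\delta$ is invisible to coarser levels and moves about $\lambda\delta$ of the mass. A finer level must therefore be queried with probability about $\lambda\delta$, for every $\delta$ down to order $\eps/\lambda$. See Appendix~\ref{app:lower}. \qed

\medskip
In particular, some runs do pay for a gradient of accuracy about $\eps/\lambda$, and the saving is in expectation. On a family of linear tilts that one gradient could be stored and reused for all later samples. Joint accuracy for $n$ samples requires gradient accuracy about $n^{-1/2}$, so one might hope for a total cost of $n^{\gamma/2}$. In general this is impossible.

\begin{theorem}[No amortization]\label{thm:many}
Let $\gamma>2$. The task is to output $n$ points whose joint law is within total variation $\frac1{10}$ of $\pi^{\otimes n}$.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
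\item For $\mu$-strongly convex $\Ls$, expected cost $\lesssim(c/\sqrt\mu)^\gamma n^{(\gamma+1)/2}$ suffices.
\item For large $n$, $d=n^3$, $\mu=\frac12$, $\beta=\frac32$ and $d_0=3\sqrt d$, every algorithm for this task has expected cost $\gtrsim c^\gamma n^{(\gamma+1)/2}(\log n)^{-\gamma/2}$ on some instance.
\end{enumerate}
\end{theorem}

\textit{Sketch of proof.} Part (a) uses independent runs of Theorem~\ref{thm:main}(a). For (b), hide a small random bump in each of $d$ cells of a Gaussian. A fine query reveals one bump, and a correct output must be correlated with about $\sqrt n$ of them. See Appendix~\ref{app:many}. \qed

\subsection{A word on smaller rates}

As $\eps\to0$, the threshold for sampling is $\gamma=1$ and not $\gamma=2$. Let $\mathcal C(\eps)$ be the minimax expected cost of total variation $\eps$, in units of $(c/\sqrt\mu)^\gamma$, over the strongly convex instances with given $d,\mu,\beta$ and $d_0\ge3\sqrt{d/\mu}$.

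\begin{theorem}[All rates]\label{thm:small}
Let $\gamma>0$ and $\eps\le10^{-3}$, and let $K$ denote constants depending only on $\gamma,d,\kappa$ and $\mu d_0^2$.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item $\varphi_\gamma(\eps)\lesssim\mathcal C(\eps)\le K\varphi_\gamma(\eps)$. If $\gamma<1$, an exact sample has expected cost at most $K$ in the same units.
\item If $\gamma>1$, then $\mathcal C(\eps)\le\Lambda_\gamma\eps^{1-\gamma}+K\log^{2d+\gamma}(1/\eps)$.
\item If $\gamma\le1$, then $\liminf_{\eps\to0}\mathcal C(\eps)/\varphi_\gamma(\eps)\gtrsim d^{\gamma/2}$.
\end{enumerate}
\end{theorem}

The upper bounds come from rejection samplers that refine a gradient only while the decision is in doubt (Appendix~\ref{app:small}). They are statements about oracle cost: $K$ may be exponential in $d$, and (b) uses unrestricted computation between queries.

\section{Conclusion}

For $\gamma>2$, a log-concave sample costs an $\eps$-fraction of one gradient at the required accuracy. Under strong convexity, neither the dimension nor the smoothness enters the price. The dependence on $\eps$ is optimal on every target, and sharing gradients between samples saves at most a logarithmic factor in the worst case.

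We do not know whether, for $1<\gamma\le2$, the second term of Theorem~\ref{thm:small}(b) can be removed or at least made polynomial in $d$. We also make no claim that the logarithms in Theorems~\ref{thm:main}(b) and~\ref{thm:many}(b) are sharp.

\appendix

\section{Related work}\label{app:related}

\paragraph{Priced accuracy.}
Our telescope is Proposition~3 of \citet{paing2026}, which descends from \citet{giles2008} and \citet{rhee2015}. Lemma~\ref{lem:block} is the method of \citet{jacot2026}, analyzed with convexity in place of Gr\"onwall's inequality. Tightening the tolerance toward the end of a run, and hiding a linear tilt from coarse levels, are both ideas from \citet{paing2026}. \citet{cai2022} use randomized telescopes of densities inside pseudo-marginal MCMC.

\paragraph{Sampling with noisy or exact gradients.}
\citet{ccdr2026b} show that unbiased noise of bounded variance costs $1/\eps$ queries. \citet{ou2026} obtain the tight bound $\Theta(\log(1+\kappa)+\sigma^2/(\mu\eps))$ in each fixed dimension. For Lipschitz potentials with a known regularizer, \citet{gopi2022} sample with polylogarithmic dependence on $d$ from unbiased value queries. With exact gradients and $\kappa=2$, the query complexity lies between $\Omega(\log d)$ and $d^{o(1)}$ \citep{openai2026}. None of these models prices the bias of a gradient.

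\paragraph{Smoothing and localization.}
The recursion \eqref{eq:loc} is stochastic localization \citep{eldan2013} at doubling times. \citet{cclz2026} use such a recursion to upgrade a Wasserstein guarantee for a smoothed sampler. A Wasserstein guarantee of accuracy $\eps$ would cost $\eps^{-\gamma}$ here. That Gaussian noise absorbs centered errors to second order is used by \citet{das2023} and \citet{paulin2026}. Our contribution is to apply this effect to a telescope of \emph{entire Langevin runs}, which removes $d$ and $\beta$, and to obtain it in Hellinger distance from two moments. The majority rule of Appendix~\ref{app:cvx} goes back to \citet{ny1983}.

\paragraph{Lazy rejection.}
Appendix~\ref{app:small} combines the series method of \citet{devroye1986}, Poisson rejection \citep{beskos2005}, and first-order rejection sampling \citep{ccdr2026a} along the Gaussian path of \citet{pisier1986}.

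\section{Proofs of the upper bounds}

Throughout this section $\gamma>2$. Since $\E_\pi f=0$, smoothness gives $\norm{f(y_0)}\le\beta d_0$ and $\norm{f(X)}_4\le2\beta d_0$ for $X\sim\pi$.

\subsection{Proof of Proposition~\ref{prop:smooth}}\label{app:smooth}

\paragraph{The telescope.} Given $\delta,\sigma>0$, put $C_0=9/(1-2^{1-\gamma/2})$ and
\[
p_\ell=\min\big\{1,\ C_0(\delta/\sigma)^22^{(1+\gamma/2)\ell}\big\},\qquad\ell\ge0.
\]
Let $n$ be the first index with $p_n=1$. For vectors $Z_0,\dots,Z_n$ and fresh independent $B_\ell\sim\mathrm{Bernoulli}(p_\ell)$, set
\begin{equation}\label{eq:tel}
\widetilde Z=Z_n+\sum_{\ell<n}\frac{B_\ell}{p_\ell}(Z_\ell-Z_{\ell+1}).
\end{equation}
Given the $Z_\ell$, this has mean $Z_0$ and variance at most $\sum_{\ell<n}\norm{Z_\ell-Z_{\ell+1}}^2/p_\ell$. It requires computing $Z_\ell$ with probability at most $2p_\ell$. Summing geometric series gives
\begin{equation}\label{eq:sums}
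\sum_{\ell<n}\frac{9\,(2^\ell\delta)^2}{p_\ell}\le\sigma^2,
\qquad
\sum_{\ell\le n}p_\ell\,(2^\ell\delta)^{-\gamma}\lesssim\delta^{2-\gamma}\sigma^{-2}.
\end{equation}
Taking for $Z_\ell$ a gradient of accuracy $2^\ell\delta$ yields an estimator $\tilde f_{\delta,\sigma}$ of $f$. It has bias at most $\delta$, variance at most $\sigma^2$, and expected cost $\lesssim c^\gamma\delta^{2-\gamma}\sigma^{-2}$.

\paragraph{Following a Langevin path.} Let $X$ solve
\begin{equation}\label{eq:sde}
dX_u=-f(X_u)\,du+\sqrt2\,dW_u ,
\end{equation}
and let $\G$ be generated by the whole of $(X,W)$. The algorithm simulates increments of $W$ and never sees $X$. Its other coins are independent of $\G$. For a random vector $e$, write $[e]=\E[\norm e^2\mid\G]^{1/2}$.

\begin{lemma}[One block]\label{lem:block}
Let $\Ls$ be $\mu$-strongly convex with $\mu\ge0$, and suppose that $\norm{f(X_u)}_4\le M$ on $[0,\tau]$ for a known $M$. For any $\Delta,\Delta'>0$, one can compute from a starting point $Y_0$ a point $Y$ with
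\[
[Y-X_\tau]\le e^{-\mu\tau}[Y_0-X_0]+\Delta+r,
\]
where $r$ depends only on $X$ and $\norm r_4\le\Delta'$. The expected cost is $\lesssim(c\tau/\Delta)^\gamma$.
\end{lemma}

\begin{proof}
Take $\eta\le1/\beta$ with $\tau/\eta$ an integer. Put $\delta=\Delta/(2\tau)$ and $\sigma^2=\Delta^2/(4\tau\eta)$, and run
\[
Y_{i+1}=Y_i-\eta\tilde f_{\delta,\sigma}(Y_i)+\sqrt2\,(W_{(i+1)\eta}-W_{i\eta}),\qquad i<\tau/\eta .
\]
The expected cost is $\lesssim(\tau/\eta)\,c^\gamma\delta^{2-\gamma}\sigma^{-2}=(c/\delta)^\gamma$, whatever $\eta$ is.

Let $a_i=[Y_i-X_{i\eta}]$ and $r_i=\int_{i\eta}^{(i+1)\eta}\norm{f(X_u)-f(X_{i\eta})}\,du$. The map $x\mapsto x-\eta f(x)$ is $(1-\eta\mu)$-Lipschitz, and the oracle noise is centered given $\G$ and the earlier coins. Hence
\[
a_{i+1}^2\le\big((1-\eta\mu)a_i+\eta\delta+r_i\big)^2+\eta^2\sigma^2 .
\]
By induction and the triangle inequality in $\R^2$,
\[
a_i\le(1-\eta\mu)^ia_0+i\eta\delta+\sum_{j<i}r_j+\eta\sigma\sqrt i .
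\]
At $i=\tau/\eta$ the second and fourth terms equal $\Delta/2$ each. Finally $r=\sum_jr_j$ satisfies $\norm r_4\le\beta\tau(\eta M+2\sqrt{d\eta})$, which is at most $\Delta'$ for small $\eta$.
\end{proof}

Now let $\mu=1$, and let $(X_u)_{u\le0}$ be a stationary solution of \eqref{eq:sde}, so that $X_0\sim\pi$.

\begin{lemma}[A hierarchy for the endpoint]\label{lem:end}
For every $\Delta>0$ one can compute, from increments of $W$, a point $Z$ with $\big\lVert[Z-X_0]\big\rVert_4\le\Delta$ at expected cost $\lesssim(c/\Delta)^\gamma$.
\end{lemma}

\begin{proof}
Choose $m\ge0$ with $2^m\Delta\ge d_0$ and start from $y_0$ at time $-2m$. For $j=m-1,\dots,0$, apply Lemma~\ref{lem:block} on $[-2j-2,-2j]$ with both tolerances equal to $2^j\Delta/4$. An error of at most $2^{j+1}\Delta$ becomes at most $(2e^{-2}+\frac12)2^j\Delta\le2^j\Delta$. The cost is $\lesssim\sum_j(c/(2^j\Delta))^\gamma$.
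\end{proof}

\paragraph{Hiding the error in a Gaussian.} For three vectors, define $\Phi(z,z',z'')=z$ if $\norm{z-z'}\le2$, and $\Phi(z,z',z'')=z''$ otherwise. This rule commutes with translations.

\begin{lemma}[Variance enters linearly]\label{lem:gauss}
Let $J,J',J''$ be i.i.d.\ with $\norm{\E J}\le b$ and $\E\norm J^2\le v$. Let $\hat J=\Phi(J,J',J'')$, and let $\xi\sim\N(0,I)$ be independent. The laws of $\hat J+\xi$ and $\xi$ are at Hellinger distance at most $b+Cv$, for a universal constant $C$.
\end{lemma}

\begin{proof}
The event $F=\{\norm{J-J'}>2\}$ has probability at most $v/2$. Off $F$, the inequality $\norm J>3$ forces $\norm{J'}>1$. Therefore
\[
\Pr(\norm{\hat J}>3)\le\frac v9\cdot v+\frac v2\cdot\frac v9=\frac{v^2}6 .
\]
Replacing $\hat J$ by $\bar J=\hat J\,\mathbf 1_{\norm{\hat J}\le3}$ thus changes the law by at most $v$ in Hellinger distance. Also $\E\norm{\hat J}^2\le2v$, and by Cauchy--Schwarz
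\[
\norm{\E\bar J}\le b+\E\big[\norm{J-J''}\mathbf 1_F\big]+\tfrac13\E\norm{\hat J}^2\le b+2v .
\]
Let $\bar J'$ be an independent copy of $\bar J$. A Gaussian integral and $|\ip{\bar J}{\bar J'}|\le9$ give
\[
\chi^2(\bar J+\xi\,\|\,\xi)=\E e^{\ip{\bar J}{\bar J'}}-1
\le\norm{\E\bar J}^2+\tfrac{e^9}2\,\E\ip{\bar J}{\bar J'}^2
\le(b+2v)^2+2e^9v^2 .\qedhere
\]
\end{proof}

\paragraph{Conclusion.} Form \eqref{eq:tel} with $\delta=\eps$ and $\sigma^2=\eps$, where $Z_\ell$ is the output of Lemma~\ref{lem:end} at accuracy $2^\ell\eps$. All runs share $W$. By \eqref{eq:sums} the expected cost is $\lesssim c^\gamma\eps^{1-\gamma}$. Given $\G$, the error $J=\widetilde Z-X_0$ has mean of norm at most $b=[Z_0-X_0]$, and second moment at most
\[
v=[Z_0-X_0]^2+\sum_{\ell<n}\frac{\big([Z_\ell-X_0]+[Z_{\ell+1}-X_0]\big)^2}{p_\ell}.
\]
Lemma~\ref{lem:end} and \eqref{eq:sums} give $\norm b_2\le\eps$ and $\norm v_2\le\eps^2+\eps$.

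Draw three copies with the same $W$ and fresh coins, and output $\Phi(\widetilde Z,\widetilde Z',\widetilde Z'')+\xi$. Given $\G$, Lemma~\ref{lem:gauss} puts its law within $b+Cv$ of $\N(X_0,I)$. By convexity of $H^2$, the unconditional law is within $\norm{b+Cv}_2\le(1+2C)\eps$ of $\pi*\N(0,I)$. Dividing $\eps$ by $1+2C$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{app:sc}

We first check that Proposition~\ref{prop:smooth} applies to $U=\Ls+\frac t2\norm{\cdot-z}^2$ whenever $U$ is $s$-strongly convex. It inherits the hierarchy and is $(\beta+t)$-smooth. Its minimizer $x^\ast$ is within $(\beta d_0+t\norm{y_0-z})/s$ of $y_0$. For $X\sim\pi_U$, integration by parts gives $s\,\E\norm{X-x^\ast}^4\le(d+2)\,\E\norm{X-x^\ast}^2$, so $\norm{X-x^\ast}_4\le\sqrt{(d+2)/s}$. A valid $d_0$ for $U$ is therefore known.

Suppose first that the draws in \eqref{eq:loc} are exact. By Bayes' rule, $\pi_{U_{j+1}}$ is the law of $X\sim\pi_{U_j}$ given $X+s_j^{-1/2}\xi=z_j$. Hence $\E\pi_{U_N}=\pi$. The Gaussian log-Sobolev inequality gives
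\[
H^2\big(\pi_{U_N},\N(\bar z_N,I/t_N)\big)\le\mathrm{KL}\big(\pi_{U_N}\,\|\,\N(\bar z_N,I/t_N)\big)\le\frac{\E_{\pi_{U_N}}\norm f^2}{2t_N}.
\]
Averaging, the output is at squared Hellinger distance at most $2\beta^2d_0^2/t_N$ from $\pi$. Choose $N$ so that this is at most $\eps^2/4$.

Now implement round $j$ by Proposition~\ref{prop:smooth} at tolerance $\eps_j=2^{-j/2}\eps/8$. This guarantee holds for every history. Replacing the exact rounds one at a time therefore moves the output by at most $\sum_j\eps_j<\eps/2$. The expected cost is
\[
\lesssim\sum_{j\ge0}\Big(\frac c{\sqrt{2^j\mu}}\Big)^\gamma\eps_j^{1-\gamma}
\lesssim\Big(\frac c{\sqrt\mu}\Big)^\gamma\eps^{1-\gamma}\sum_{j\ge0}2^{-j/2}.
\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{app:cvx}

Take $C_P=1$. Let $Q_\tau$ be the semigroup of \eqref{eq:sde}. Let $P$ be the kernel of the proximal sampler \citep{lst2021}: from $x$, draw $z\sim\N(x,I)$ and then a point from $\pi_U$ with $U=\Ls+\frac12\norm{\cdot-z}^2$. It is reversible for $\pi$. By part (a), one step of $P$ can be simulated from any $x$ within Hellinger distance $\epsilon$ at cost $\lesssim c^\gamma\epsilon^{1-\gamma}$.

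Write $A^r$ for the closed $r$-neighborhood of a set $A$. Call a law $\rho$ \emph{$(R,\alpha)$-close} if it has a coupling $(Y,X)$ with $\pi$ such that $\Pr(\norm{Y-X}>R)\le\alpha$. We use four known facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em,itemsep=1pt]
\item $\chi^2(\rho P\,\|\,\pi)\le\frac14\chi^2(\rho\,\|\,\pi)$ \citep[Theorem~4]{ccsw2022}. Equivalently, $\norm{Pg-\E_\pi g}_2\le\frac12\norm g_2$ in $L^2(\pi)$.
\item For convex $\Ls$ and bounded $g$, $(Q_\tau g(y))^2\le e^{\norm{y-x}^2/(2\tau)}\,Q_\tau(g^2)(x)$ \citep{wang1997}.
\item $\E_\pi e^{g-\E_\pi g}\le3$ for $1$-Lipschitz $g$ \citep{bl1997}. Taking $g=\pm\,\mathrm{dist}(\cdot,A)$ gives $\pi(A)(1-\pi(A^r))\le9e^{-r}$.
\item If $\rho(A)\le\pi(A^r)+\alpha$ for all closed $A$, then $\rho$ is $(r,\alpha)$-close \citep{strassen1965}.
\end{enumerate}

\paragraph{Step 1: burn-in.} Let $\rho$ be $(R,\alpha)$-close and put $\tau=8R$. By (F2) and Jensen's inequality,
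\[
\rho Q_\tau(A)\le\alpha+e^{R/32}\sqrt{\pi(A)}.
\]
If $\pi(A)\le3e^{-R/8}$, this is at most $\alpha+3e^{-R/32}$. Otherwise (F3) gives $\pi(A^{R/4})\ge1-3e^{-R/8}$. By (F4), $\rho Q_\tau$ is $(R/4,\alpha+3e^{-R/32})$-close.

We simulate $Q_\tau$ from a point $y$ by Lemma~\ref{lem:block}, with $X_0=Y_0=y$, $\Delta=R/48$ and $\Delta'=\alpha'R/48$. Synchronous coupling with a stationary path is nonexpansive, so $M=\beta(3d_0+\norm{y-y_0})$ is valid. A run costs $\lesssim c^\gamma$, independently of $R$. Outside a $\G$-measurable event of probability $\alpha'$ we have $r\le R/48$, and then a run is within $R/12$ of $X_\tau$ with conditional probability at least $\frac34$.

Make $m$ runs with the same $W$, and keep one that is within $R/6$ of more than half of the runs (any run, if none qualifies). By Hoeffding's inequality, it is within $R/4$ of $X_\tau$ except with probability $\alpha'+e^{-m/8}$. The new law is thus $(R/2,\ \alpha+3e^{-R/32}+\alpha'+e^{-m/8})$-close.

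The point mass at $y_0$ is $(R_0,\eps/4)$-close with $R_0=4d_0/\eps$. Repeat the halving while $R>R_\ast:=32\log(24/\eps)$. There are at most $h=\lceil\log_2(2+R_0)\rceil$ stages, and their terms $3e^{-R/32}$ sum to at most $\eps/4$. With $\alpha'=\eps/(4h)$ and $m=\lceil8\log(4h/\eps)\rceil$ we reach an $(R_\ast,\eps)$-close law $\rho$, at cost
\[
\lesssim c^\gamma hm\lesssim c^\gamma\big(\log^2(2+d_0)+\eps^{1-\gamma}\big).
\]

\paragraph{Step 2: Hellinger distance of order $\sqrt\eps$.} Modifying the coupling on its bad event gives an $(R_\ast,0)$-close law $\bar\rho$ with $H(\rho,\bar\rho)\le\sqrt{2\eps}$. By data processing and convexity,
\[
\chi^2(\bar\rho P\,\|\,\pi)\le\chi^2\big(\bar\rho*\N(0,I)\,\|\,\pi*\N(0,I)\big)\le e^{R_\ast^2}.
\]
By (F1), $H(\bar\rho P^N,\pi)\le\sqrt\eps$ for some known $N\lesssim\log^2(2/\eps)$. Simulate $N$ steps from $\rho$ at tolerance $\sqrt\eps/N$ each. The resulting law $\rho_0$ satisfies $H(\rho_0,\pi)\le4\sqrt\eps$. The cost is $\lesssim c^\gamma N^\gamma\eps^{(1-\gamma)/2}\lesssim c^\gamma\eps^{1-\gamma}$.

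\paragraph{Step 3: total variation of order $\eps$.} Put $\epsilon_j=(2/3)^j\sqrt\eps$, and let $n$ be the first index with $\epsilon_n\le\eps$. Simulate $n$ more steps, the $j$-th at tolerance $\epsilon_j$. This costs $\lesssim c^\gamma\eps^{1-\gamma}$. Identify laws with their densities relative to $\pi$. Let $\rho_j$ be the law after step $j$, and put $q_0=1$ and $q_j=P\rho_{j-1}$. Then
\[
\rho_n-1=\sum_{j=0}^nP^{n-j}(\rho_j-q_j).
\]
Every $\rho_j$ and $q_j$ is within Hellinger distance $6\sqrt\eps$ of $\pi$. The function $u_j=\sqrt{\rho_j}-\sqrt{q_j}$ has $\norm{u_j}_2\le4\epsilon_j$. Write
\[
\rho_j-q_j=2u_j+w_j,\qquad w_j=u_j\big(\sqrt{\rho_j}+\sqrt{q_j}-2\big).
\]
Cauchy--Schwarz gives $\norm{w_j}_1\le48\sqrt\eps\,\epsilon_j$. The same bound holds for $|\E_\pi2u_j|$, since $\rho_j-q_j$ has mean zero. Apply (F1) to $2u_j$ and the $L^1$ contraction of $P$ to $w_j$:
\[
\norm{\rho_n-1}_1\le\sum_{j=0}^n\big(8\cdot2^{-(n-j)}+96\sqrt\eps\big)\epsilon_j\le32\,\epsilon_n+288\,\eps\le320\,\eps .
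\]
Rescaling $\eps$ completes the proof. \qed

\section{Proofs of the lower bounds}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $q_k$ be the probability that, on the fixed instance, some level greater than $k$ is queried. Charging only the finest query gives
\begin{equation}\label{eq:layer}
\E[\Cost]\ge c^\gamma(2^\gamma-1)\sum_{k\in\mathbb Z}2^{\gamma k}q_k .
\end{equation}
Let $e$ be a top unit eigenvector of the covariance. Fix $k$ such that $u_k=\lambda2^{-k-1}$ lies in $[80\eps,\frac12]$, and put $\theta=2^{-k-1}e$. Give $\Ls-\ip\theta\cdot$ the hierarchy $A_j$ for $j\le k$ and $A_j-\theta$ for $j>k$. This satisfies Assumption~\ref{ass}. With shared randomness, the two runs coincide until a level greater than $k$ is queried. Writing $\pi_\theta$ for the tilted target, we get
\[
q_k\ge\TV(\pi,\pi_\theta)-2\eps .
\]
The variable $T=\ip e{X-\E X}/\lambda$ is log-concave with mean $0$ and variance $1$. Its density is therefore at most $1$, and $\Pr(|T|>t)\le e^{1-t}$ \citep[Section~5]{lv2007}. So $\pi_\theta$ is well defined, with $d\pi_\theta/d\pi=e^{u_k(T-t_0)}$ for some $t_0$, and $|T-t_0|\ge\frac14$ with probability at least $\frac12$. Hence
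\[
\TV(\pi,\pi_\theta)=\tfrac12\E\big|e^{u_k(T-t_0)}-1\big|\ge\tfrac14\big(1-e^{-u_k/4}\big)\ge\frac{u_k}{20}.
\]
Thus $q_k\ge u_k/40$. By \eqref{eq:layer}, the cost is $\gtrsim(c\lambda)^\gamma\sum u_k^{1-\gamma}$, where the sum is over $u_k\in[80\eps,\frac12]$. This sum is $\gtrsim\varphi_\gamma(\eps)$. \qed

\subsection{Proof of Theorem~\ref{thm:many}}\label{app:many}

For (a), use $n$ independent runs at Hellinger tolerance $1/(10\sqrt n)$ and the subadditivity of $H^2$.

\paragraph{The instances.} Put $w=1/(8\sqrt{2\log d})$ and $a=200/\sqrt n$. Let $p_i(x)=e^{x_i/w}/\sum_je^{x_j/w}$, and let $i(x)$ be the index of the largest coordinate of $x$. Fix a smooth $g:[0,1]\to[0,1]$ that vanishes on $[0,\frac12]$ and equals $1$ on $[\frac34,1]$. For $s\in\{\pm1\}^d$ define
\[
\Ls_s(x)=\tfrac12\norm x^2-V_s(x),\qquad V_s(x)=a\sum_is_i\,g(p_i(x)).
\]
At any $x$, only the term $i=i(x)$ contributes to $V_s$ or its derivatives. Since $\norm{\nabla p_i}=O(1/w)$ and $\norm{\nabla^2p_i}=O(1/w^2)$, we have $\norm{\nabla V_s}\le\delta:=C\sqrt{\log n/n}$ for a universal $C$, and $\norm{\nabla^2V_s}\le\frac12$ for large $n$. So $\Ls_s$ belongs to the class, with $y_0=0$.

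Let $A_k(x)=x$ if $2^{-k}\ge\delta$, and $A_k=\nabla\Ls_s$ otherwise. Call a query of the second kind \emph{fine}. A fine query at $x$ costs at least $(c/\delta)^\gamma$ and reveals at most the sign $s_{i(x)}$. Draw $s$ uniformly.

\paragraph{True samples are correlated with the signs.} For $\xi\sim\N(0,I)$, Gaussian integration by parts gives
\[
\E\big[1-\max_ip_i(\xi)\big]\le\E\sum_ip_i(1-p_i)=w\,\E\sum_i\xi_ip_i\le w\sqrt{2\log d}=\tfrac18 .
\]
By Markov's inequality, $G=g(\max_ip_i(\xi))$ has mean at least $\frac12$. So $m_\pm=\E e^{\pm aG}$ satisfy $m_+-m_-\ge a$, and lie in $[\frac12,2]$ for large $n$.

Under $\pi_s\propto e^{-\Ls_s}$, symmetry shows that $\Pr(i(X)=i)$ is proportional to $m_{s_i}$. In particular it is at most $4/d$. With probability $1-o(1)$, the average sign $\bar s$ has $|\bar s|\le a/8$, and then
\[
\E_{\pi_s}s_{i(X)}=\frac{(1+\bar s)m_+-(1-\bar s)m_-}{(1+\bar s)m_++(1-\bar s)m_-}\ge\frac a8=\frac{25}{\sqrt n}.
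\]
Let $E$ be the event that the indices $i(X_1),\dots,i(X_n)$ are distinct and $\sum_js_{i(X_j)}\ge15\sqrt n$. By Chebyshev's inequality and a union bound, $E$ has probability at least $0.99-o(1)$ for true samples. It therefore has probability at least $0.88$ for the output of a correct algorithm.

\paragraph{Correlation must be bought.} Reveal $s_{i(x)}$ at each fine query $x$, and let $F$ be the number of fine queries. Given the transcript and the algorithm's randomness, the unrevealed signs are independent and uniform. When the output indices are distinct, the revealed signs contribute at most $F$ to the sum. The others contribute more than $10\sqrt n$ with probability at most $0.01$. Hence $F\ge5\sqrt n$ with probability at least $0.87$. For some $s$, the expected cost is then at least $4\sqrt n\,(c/\delta)^\gamma$. \qed

\section{Proof of Theorem~\ref{thm:small}}\label{app:small}

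For the upper bounds take $\mu=1$ and omit the factor $c^\gamma$.

\subsection{Part (a)}

The lower bound is Theorem~\ref{thm:lower} for a Gaussian target. For the upper bound, run gradient descent with step $1/\beta$ and accuracy $1/(2\beta)$. The distance to the minimizer obeys $e_{i+1}\le(1-1/\beta)e_i+1/(2\beta^2)$. At cost $K$ we thus find $x_0$ with $\norm{f(x_0)}\le1$.

Propose $v$ with density proportional to $e^{-\norm v^2/2+\norm v}$, and put
\[
\psi(r)=\ip{f(x_0+rv)}v-r\norm v^2+\norm v\in\big[0,\ \beta\norm v^2+2\norm v\big],\qquad r\in[0,1].
\]
Draw a unit-rate Poisson process on $[0,1]\times[0,\beta\norm v^2+2\norm v]$. Accept $x_0+v$ if no point lies below the graph of $\psi$, and otherwise start again. Acceptance has probability
\[
e^{-\int_0^1\psi}=\exp\big(\Ls(x_0)-\Ls(x_0+v)+\tfrac12\norm v^2-\norm v\big).
\]
So the accepted point has law $\pi$, and the expected number of trials is at most $K$.

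Let $\psi_k$ be $\psi$ computed with $A_k$. For a Poisson point $(r,u)$, query $k=0,1,\dots$ until $|u-\psi_k(r)|>2^{-k}\norm v$, which decides the comparison correctly. The points that need level $k+1$ lie in a region of area at most $2^{1-k}\norm v$. By Wald's identity, the expected total number of level-$k$ queries is at most $K2^{-k}$.

For $\gamma<1$ the expected cost $K\sum_k2^{(\gamma-1)k}$ is finite. For $\gamma\ge1$, stop with an arbitrary output if a level beyond $\log_2(K/\eps)$ is requested. This has probability at most $\eps$ and leaves a cost of at most $K\varphi_\gamma(\eps)$. \qed

\subsection{Part (b)}

It suffices to reach total variation $O(\eps)$. Put $\ell=\log(1/\eps)$, and let $B$ be the ball of radius $K\ell$ about $y_0$. Choose $K$ so that $B^c$ has mass at most $\eps^2$ under every $1$-strongly convex potential whose gradient at $y_0$ has norm at most $\beta d_0+1$.

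\paragraph{A reference measure.} Query a $1/(8\beta\ell)$-net of $B$ at accuracy $1/(8\ell)$. This costs at most $K\ell^{2d+\gamma}$. From a fixed countable family, choose a $1$-strongly convex, $\beta$-smooth $\Ls_1$ whose gradient is within $1/(4\ell)$ of every answer. Such a family exists by separability of the set of possible gradient values on the net. Then $\norm{\nabla\Ls_1-f}\le1/\ell$ on $B$.

By \citet{caffarelli2000}, there is a $1$-Lipschitz map $T$ pushing $\N(0,I)$ to $\pi_{\Ls_1}$. Let $S$ be $T$ followed by projection onto $B$. Let $V$ be $(\Ls-\Ls_1)\circ S$ minus its Gaussian mean. It is $1/\ell$-Lipschitz, so $\norm{e^{-V}}_2\le e$ and $\E e^{-V}\ge1$ under $\N(0,I)$.

Put $\nu\propto e^{-V}\N(0,I)$. The laws $T_\#\nu$ and $\pi$ agree after conditioning on $B$. Both give mass $O(\eps)$ to $B^c$, the first by Cauchy--Schwarz. It therefore suffices to sample $\nu$ and apply $T$.

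\paragraph{Rejection.} Let $\xi,\xi'$ be independent standard Gaussians. Let $\omega=\arccos0$, and let $\theta$ be uniform on $[0,\omega]$. The vectors $\zeta=\xi\sin\theta+\xi'\cos\theta$ and $\zeta'=\xi\cos\theta-\xi'\sin\theta$ are independent standard Gaussians. Put
\[
D=\omega\,\ip{(f-\nabla\Ls_1)(S\zeta)}{\nabla S(\zeta)\,\zeta'},
\]
where $\nabla S$ is the Jacobian, defined almost everywhere. Integrating along the path gives $\E[D\mid\xi]=V(\xi)$. Given $\zeta$, the variable $D$ is a centered Gaussian with standard deviation at most $2/\ell$.

Propose $\xi$ and draw a Poisson$(2)$ number of independent triples $(\theta,\xi',u)$, with $u$ uniform on $[-1,1]$. Accept if $u>D$ for every triple. This has probability $e^{-1-\bar V(\xi)}$, where $\bar V(\xi)$ is the conditional mean of $D$ clipped to $[-1,1]$. Now
\[
\norm{V-\bar V}_2\le\norm{(|D|-1)_+}_2=O(\eps),\qquad|e^{-V}-e^{-\bar V}|\le(e^{-V}+e)\,|V-\bar V| .
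\]
So the accepted point is within total variation $O(\eps)$ of $\nu$.

\paragraph{Lazy comparisons.} Let $D_k$ be $D$ computed with $A_k$. Given $\zeta$, the difference $D_k-D$ is a centered Gaussian with standard deviation at most $2^{1-k}$. Put $n=\lceil\log_2(1/\eps)\rceil$ and $w_k=2^{2-k}\sqrt{n-k}$. Query $k=0,\dots,n$ until $|u-D_k|>w_k$, and compare $u$ with that $D_k$. Since $u$ is uniform and independent, the comparison is wrong with probability at most
\[
\sum_{k\le n}\tfrac12\E\big(|D_k-D|-w_k\big)_+\le\sum_{k\le n}2^{-k}e^{-2(n-k)}=O(\eps).
\]
Level $k+1$ is queried with probability at most $w_k$. For $\gamma>1$, a comparison therefore costs at most $1+\sum_{k<n}2^{\gamma(k+1)}w_k\lesssim\eps^{1-\gamma}$ in expectation.

The exact and lazy samplers both stop no later than the first trial with no triple, which takes $e^2$ trials on average. By Wald's identity, the total error is $O(\eps)$ and the total cost of this phase is $\lesssim\eps^{1-\gamma}$. \qed

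\subsection{Part (c)}

Take $\Ls=\frac\mu2\norm x^2$, $y_0=0$ and $A_j=f$, and define $q_k$ as in \eqref{eq:layer}. Fix $k$ such that $u_k=2^{-k}\sqrt{d/\mu}$ lies in $[2^{d+3}\eps,1]$. Consider the $2^d$ tilts $\theta\in\{\pm2^{-k}/\sqrt d\}^d$, with hierarchy $f$ at levels $j\le k$ and $f-\theta$ above. All belong to the class.

On the event that no level above $k$ is queried, all the runs coincide. The output on that event is a measure of mass $1-q_k$ that is dominated by every output law. Hence, for a scalar standard Gaussian $\xi$,
\[
1-q_k\le\int\min_\theta\pi_\theta+2^d\eps=\Pr\big(|\xi|>u_k/d\big)^d+2^d\eps\le e^{-u_k/3}+2^d\eps .
\]
So $q_k\ge u_k/4-2^d\eps\ge u_k/8$. By \eqref{eq:layer}, $\mathcal C(\eps)\gtrsim d^{\gamma/2}\sum u_k^{1-\gamma}$, where the sum is over $u_k\in[2^{d+3}\eps,1]$. For $\gamma\le1$ and $\eps$ small enough, this sum is $\gtrsim\varphi_\gamma(\eps)$. \qed

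\end{document}
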